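# Stability of Minimum Energy Trajectories of Linear Delay Systems under Perturbations of the Final State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum energy problem for linear autonomous delay systems with independent inputs, closed attainable subspace, function space end condition and a compact convex control set. We estimate, in the supremum norm, the change of the optimal trajectory under $W^{1,\infty}$-perturbations of the final state. The unperturbed final state must be locally attainable, and its optimal control must stay off the boundary on slightly more than the next to last delay interval. A Lipschitz estimate holds at all such states if a rank condition is satisfied and the control set is a polytope. The first condition is necessary, and so is the second if the delay and input matrices have the same range. Under the rank condition, a smooth control set and a final state of class $C^{2,\beta}$ give the Hölder exponent $(1+\beta)/2$, which in general cannot be improved.

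## 1. Introduction

This paper deals with the minimum energy transfer of the system
$$\dot x(t)=A_1x(t-h)+A_0x(t)+B_0u(t),\qquad u(t)\in\Omega,$$
to a prescribed final state $x_{t_1}=\varphi$. We ask how far the optimal trajectory can move when $\varphi$ is changed by $\varepsilon$ in $W^{1,\infty}$. Section 3 contains two splitting theorems for functions subject to a pointwise convex constraint, and section 4 applies them to this question.

The setting is that of Colonius [5], who observed that with bounded controls local attainability can be expected in $W^{1,p}$ only for $p=\infty$. He constructed Lagrange multipliers by a penalty method. He also proved a maximum principle for optimal controls that stay off the boundary of $\Omega$ on $[t_1-h,t_1]$, and showed that it can fail otherwise. Necessary conditions and reachability for such problems are also treated in [1, 2, 6]. The sensitivity of the optimal *trajectory* does not seem to have been studied. Yet it governs the accuracy of penalization, because a penalized solution is exactly optimal for the final state which it happens to reach.

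At a locally attainable state, strong convexity gives the bound $O(\varepsilon^{1/2})$, as in general perturbation theory [4]. The obstacle to a better bound is that the end condition turns the control restriction on the last delay interval into a state constraint on the preceding one. This constraint is as rough as $\dot\varphi$, and it is perturbed in $L_\infty$. The stability theory for first order state constraints of Malanowski [13], Dontchev and Hager [8], and Bonnans and Hermant [3] requires smooth constraints, independent active gradients, and perturbations which are small together with a time derivative. Its conclusion, Lipschitz dependence of the control, is false here (Example 2).

We show that the trajectory behaves better than the control, to an extent decided by the shape of $\Omega$. Let $B_0$ be injective, $(A_0,B_0)$ controllable and $\operatorname{Im}A_1\subset\operatorname{Im}B_0$. Call $\varphi$ *tame* if it is locally attainable and its optimal control stays off the boundary on $[t_1-2h-\eta,t_1-h]$ for some $\eta>0$. Nothing is required on the last interval, and the maximum principle may fail at a tame state. The results are:

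(i) If $\operatorname{rank}A_1B_0=\operatorname{rank}A_1$ and $\Omega$ is a polytope, the bound is $O(\varepsilon)$ at every tame state, however rough.

(ii) This conclusion implies the rank condition. If $\operatorname{Im}A_1=\operatorname{Im}B_0$, it also implies that $\Omega$ is a polytope.

(iii) If the rank condition holds and $\Omega$ is smooth, the bound is $O(\varepsilon^{(1+\beta)/2})$ at tame states of class $C^{2,\beta}$, $0\le\beta\le1$.

Example 1 shows that for a ball the exponent in (iii) is exact for each $\beta<1$. Example 2 shows that local attainability alone gives only the exponent $1/2$, even for a box.

The proof of (i) borrows from the theory of reflection and hysteresis operators. Normal reflection in a polyhedron is Lipschitz in the supremum norm [7, 9, 11], and Dupuis and Ishii [9] derived this from the existence of a certain auxiliary convex body. We use the projection onto such a body in place of the scalar truncation familiar from obstacle problems [10]. The passage to perturbed controls which may saturate is made by penalization.

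## 2. Notation

A dot and $|\cdot|$ denote the Euclidean product and norm, and $A^*$ is the adjoint of $A$. We write $\|\cdot\|_p$ for the norm of $L_p$, $\langle\cdot,\cdot\rangle$ for the product of $L_2$, and $\operatorname{Var}$ for total variation. $P_D$ is the metric projection onto a closed convex set $D$. For $0<\beta\le1$, $C^{k,\beta}$ is the usual Hölder space, and $C^{k,0}:=W^{k,\infty}$. The positive constants $C,c$ may change from line to line.

We assume $t_1-t_0>2h>0$ and put $t^*:=t_1-h$,
$$T:=[t_0,t_1],\quad T_0:=[t_0,t^*],\quad T_1:=[t^*,t_1],\quad T_2:=[t^*-h,t^*].$$
As usual, $x_t(\tau):=x(t+\tau)$ for $\tau\in[-h,0]$.

The set $\Omega\subset\mathbb R^m$ is compact and convex, with $0\in\operatorname{int}\Omega$. It is *smooth* if $\Omega=\{\Gamma\le1\}$ for a convex $\Gamma\in C^3(\mathbb R^m)$ with $\Gamma(0)<1$.

## 3. Splitting Theorems for Pointwise Convex Constraints

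Let $N$ be a Euclidean space and $E:N\to\mathbb R^m$ a linear map. We compare two functions which nearly satisfy the constraint $w-Ey\in\Omega$. Thus let $\varepsilon>0$, $w\in L_\infty(T_2,\mathbb R^m)$, $y_1,y_2\in W^{1,2}(T_2,N)$ and measurable $\omega_1,\omega_2:T_2\to\Omega$ satisfy
$$\|\omega_i+Ey_i-w\|_\infty\le\varepsilon\quad(i=1,2),\qquad |y_2(t^*)-y_1(t^*)|\le\varepsilon. \tag{3.1}$$
We want to split $y:=y_2-y_1$ in $W^{1,2}$ as $y=s+\xi$, where $s$ is small and $\xi$ is an admissible variation for both functions, up to an error $\Delta\ge0$:
$$\|s\|_\infty\le C\varepsilon,\qquad \xi(t^*)=0, \tag{3.2}$$
$$\omega_1-E\xi,\ \ \omega_2+E\xi\ \in(1+\Delta)\Omega\quad\text{a.e.}, \tag{3.3}$$
$$\int_{T_2}\dot s\cdot\dot\xi\,dt\ge-\Delta. \tag{3.4}$$
Put $d:=\omega_2-\omega_1+Ey$, so that $|d|\le2\varepsilon$. For every splitting,
$$\omega_2+E\xi=\omega_1+b,\qquad \omega_1-E\xi=\omega_2-b,\qquad\text{where } b:=d-Es. \tag{3.5}$$

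The following lemma is essentially known (cf. [7, 9]). We include a proof.

**Lemma 3.1.** *Let $\mathcal P\subset N$ be finite and $\ell>0$. There is a compact convex set $D\subset N$, containing the unit ball, with this property: if $\xi$ is an outer normal of $D$ at $s$, and $p\in\mathcal P$ satisfies $p\cdot\xi>0$, then $p\cdot s\ge\ell$.*

*Proof.* We may assume that $\mathcal P$ has a nonzero element. Let $\mathcal L$ consist of $N$ and all intersections of the subspaces $p^\perp$, $p\in\mathcal P$. Let $\pi_0$ and $\pi_1$ be the least and the greatest nonzero value of $|P_Lp|$ for $L\in\mathcal L$, $p\in\mathcal P$. Define
$$r_0:=0,\qquad r_{k+1}^2:=r_k^2+(\ell+\pi_1r_k)^2/\pi_0^2,\qquad R^2:=r_{\dim N}^2+1,$$
$$D:=\{s:\ |P_Ls|^2\le R^2-r_{\operatorname{codim}L}^2\ \text{ for all }L\in\mathcal L\}.$$
Then $D$ lies between the balls of radii $1$ and $R$.

An outer normal $\xi$ at $s$ is a nonnegative combination of the vectors $P_Ls$ belonging to active inequalities. If $p\cdot\xi>0$, some active $L$, of codimension $k$ say, has $p\cdot P_Ls>0$. Then $L':=L\cap p^\perp\in\mathcal L$ has codimension $k+1$, and
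$$\frac{(p\cdot P_Ls)^2}{|P_Lp|^2}=|P_Ls|^2-|P_{L'}s|^2\ge r_{k+1}^2-r_k^2 .$$
Hence $p\cdot P_Ls\ge\ell+\pi_1r_k$. Since $|s-P_Ls|^2=|s|^2-|P_Ls|^2\le r_k^2$, we obtain $p\cdot s\ge\ell$. □

**Theorem 3.1.** *If $\Omega$ is a polytope and (3.1) holds, there is a splitting satisfying (3.2)–(3.4) with $\Delta=0$ and with $C$ depending only on $\Omega$ and $E$.*

*Proof.* Write $\Omega=\{\omega:\nu_j\cdot\omega\le1,\ j=1,\dots,k\}$ and $p_j:=E^*\nu_j$. Apply Lemma 3.1 with $\mathcal P=\{\pm p_j\}$ and $\ell=\max|\nu_j|$. Put $s(t):=P_{2\varepsilon D}\,y(t)$ and $\xi:=y-s$. Then $s\in W^{1,2}$ and (3.2) holds.

Since $\xi(t)$ is normal to $2\varepsilon D$ at $s(t)$, we have $(s(t')-s(t))\cdot(\xi(t')-\xi(t))\ge0$ for all $t,t'$. This gives (3.4).

Fix $t$ and $j$. If $p_j\cdot\xi\le0$, then $\nu_j\cdot(\omega_2+E\xi)\le1$. If $p_j\cdot\xi>0$, then $p_j\cdot s\ge2\varepsilon\ell$, so $\nu_j\cdot b\le0$, and the same inequality follows from (3.5). The argument for $\omega_1-E\xi$ uses $-p_j$. □

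For smooth $\Omega$ we truncate only in the normal direction. This direction varies with time, and its regularity determines the error.

**Theorem 3.2.** *Let $\Omega$ be smooth, $0\le\beta\le1$, $M>0$ and $0<c<1$. In addition to (3.1), suppose that*
$$\|w\|_{C^{1,\beta}}\le M,\qquad \|y_i\|_\infty+\|\dot y_i\|_\infty+\operatorname{Var}\dot y_i\le M\quad(i=1,2),$$
*and that $w-E\bar y\in(1-c)\Omega$ a.e. for some $\bar y$ with $\|\bar y\|_\infty\le M$. There are $\varepsilon_0$ and $C$, depending only on $\Gamma,E,h,\beta,M,c$, such that for $\varepsilon+\|y\|_\infty\le\varepsilon_0$ some splitting satisfies (3.2)–(3.4) with*
$$\Delta=C\varepsilon^{(1+\beta)/2}\big(\varepsilon+\|\xi\|_{W^{1,2}}\big).$$

*Proof.* Let $\varepsilon_0\le1$ and $\mu:=\varepsilon^{(1+\beta)/2}\ge\varepsilon$. Extend $w$ and convolve it with an even mollifier of width $\sqrt\varepsilon$. The result $\tilde w$ satisfies
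$$\|\tilde w-w\|_\infty\le C\mu,\qquad \|\dot{\tilde w}\|_\infty\le C,\qquad \|\ddot{\tilde w}\|_\infty\le C\mu/\varepsilon .$$
The function $\Theta(\omega,\omega'):=\int_0^1\nabla\Gamma(\omega+\theta(\omega'-\omega))\,d\theta$ is of class $C^2$. Put $\nu:=\Theta(\tilde w-Ey_1,\tilde w-Ey_2)$ and $p:=E^*\nu$. Then
$$|\nu-\Theta(\omega_1,\omega_2)|\le C\mu,\qquad \|\nu\|_\infty+\|\dot p\|_\infty\le C,\qquad \operatorname{Var}\dot p\le C\mu/\varepsilon . \tag{3.6}$$

Set $c_1:=c(1-\Gamma(0))/2$, $c_0:=c_1/(2M)$, and
$$\varrho:=\max(0,\,1-|p|^2/c_0^2),\qquad \kappa:=(1-\varrho^2)/|p|^2,$$
with $\kappa:=2/c_0^2$ where $p=0$. Both functions are nonnegative and bounded in $W^{1,\infty}$ by $C$. Let $y^*:=y(t^*)$, and choose $M_1\le C$ with $|\nu\cdot(d-Ey^*)|\le M_1\varepsilon$. Let $r$ be the truncation of $p\cdot(y-y^*)$ to $[-M_1\varepsilon,M_1\varepsilon]$. Define
$$s:=y^*+\kappa rp,\qquad \xi:=y-s,\qquad \Delta_0:=\mu(\varepsilon+\|\xi\|_{W^{1,2}}).$$
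Then (3.2) holds and $|b|\le C\varepsilon$.

To prove (3.3), consider first a time at which $|p|<c_0$. We have $\Gamma\le1-2c_1$ on $(1-c)\Omega$ and $|\nabla\Gamma(\omega_1)-\nu|\le C(\mu+\|y\|_\infty)$. By convexity,
$$\Gamma(\omega_1)\le\Gamma(w-E\bar y)+\nabla\Gamma(\omega_1)\cdot(\omega_1-w+E\bar y)\le1-2c_1+2M|p|+C(\mu+\|y\|_\infty).$$
Here $2M|p|<c_1$. Both points in (3.3) lie within $C(\varepsilon+\|y\|_\infty)$ of $\omega_1$, so they belong to $\Omega$ if $\varepsilon_0$ is small.

Now let $|p|\ge c_0$. Then
$$p\cdot\xi=p\cdot(y-y^*)-r,\qquad \nu\cdot b=\nu\cdot(d-Ey^*)-r .$$
If $\pm p\cdot\xi>0$, then $r=\pm M_1\varepsilon$. Hence $(p\cdot\xi)(\nu\cdot b)\le0$. From $\omega_2-\omega_1=b-E\xi$ and (3.6),
$$\Gamma(\omega_2)-\Gamma(\omega_1)=\nu\cdot b-p\cdot\xi+O(\Delta_0).$$
On the segments $[\omega_1,\omega_1+b]$ and $[\omega_2-b,\omega_2]$ we have $|\nabla\Gamma-\nu|\le C(\mu+|\xi|)$. Therefore, up to errors $O(\Delta_0)$,
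$$\Gamma(\omega_1+b)=\Gamma(\omega_1)+\nu\cdot b=\Gamma(\omega_2)+p\cdot\xi,$$
$$\Gamma(\omega_2-b)=\Gamma(\omega_2)-\nu\cdot b=\Gamma(\omega_1)-p\cdot\xi .$$
In each line one of the two increments is nonpositive, so both values are at most $1+C\Delta_0$. Since $\Gamma$ is convex and $\Gamma(0)<1$, (3.3) follows from (3.5).

For (3.4), write
$$\dot s\cdot\dot\xi=r\,\tfrac{d}{dt}(\kappa p)\cdot\dot\xi+\kappa\dot r\,\tfrac{d}{dt}(p\cdot\xi)-\dot r\,\kappa\,\dot p\cdot\xi .$$
The integral of the first term is $O(\varepsilon\|\xi\|_{W^{1,2}})$. In the second term, $p\cdot\xi=[p\cdot(y-y^*)-r]+\varrho^2r$, and the product of $\dot r$ with the derivative of the bracket vanishes a.e. Thus this term equals
$$\kappa(\varrho^2\dot r^2+2\varrho\dot\varrho\,r\dot r)\ge-\kappa\dot\varrho^2r^2\ge-C\varepsilon^2 .$$
For the third term put $g:=\kappa\,\dot p\cdot\xi$. Integration by parts and (3.6) give
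$$\Big|\int_{T_2}\dot r g\,dt\Big|\le\|r\|_\infty(2\|g\|_\infty+\operatorname{Var}g)\le C\mu\|\xi\|_{W^{1,2}} .$$
Each of the three integrals is therefore at least $-C\Delta_0$. □

## 4. Minimum Energy Control of Linear Delay Systems

We first state the problem. Next we prove stability for an auxiliary problem in which part of the control restriction is removed, and restore the restriction by penalization. Then we turn to the converse and to examples.

*Problem 1:* Minimize $J(u):=\frac12\|u\|_2^2$ over $u\in L_2(T,\mathbb R^m)$ subject to
$$\dot x(t)=A_1x(t-h)+A_0x(t)+B_0u(t),\qquad x_{t_0}=0, \tag{4.1}$$
$$x_{t_1}=\varphi,\qquad u(t)\in\Omega\quad\text{a.e. }t\in T. \tag{4.2}$$

We write $x(u)$ for the $\mathbb R^n$-valued solution of (4.1). Controls with values in $\Omega$ are *admissible*, and their final states are *attainable*. Throughout we assume:
$$B_0\text{ is injective},\quad (A_0,B_0)\text{ is controllable},\quad A_1=B_0F\text{ for a matrix }F. \tag{4.3}$$

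**Remark 4.1.** By Kurcyusz and Olbrot [12], the attainable subspace of the unconstrained system is closed in $W^{1,\infty}$, as assumed in [5], if and only if $A_1A_0^i\operatorname{Im}B_0\subset\operatorname{Im}B_0$ for $i=0,\dots,n-1$. In that case all trajectories lie in the controllable subspace of $(A_0,B_0)$. For injective $B_0$, restriction to this subspace yields (4.3). A nonzero initial state only adds a fixed function to all trajectories.

By (4.3), the trajectories of (4.1) are exactly those of the ordinary system
$$\dot x=A_0x+B_0\tilde u,\qquad x(t_0)=0, \tag{4.4}$$
with $\tilde u=u+Fx(\cdot-h)$. Define
$$Su:=(a,w),\qquad a:=x(u)(t^*),\qquad w(t):=u(t+h)+Fx(u)(t),\quad t\in T_2 .$$
This is a bounded operator from $L_2$ into $H:=\mathbb R^n\times L_2(T_2,\mathbb R^m)$. The final state and $Su$ determine each other through $\varphi(-h)=a$ and $\dot\varphi=A_0\varphi+B_0w(t^*+\cdot)$. We therefore identify $\varphi$ with $(a,w)\in Z:=\mathbb R^n\times L_\infty(T_2,\mathbb R^m)$. The norm $\|\varphi\|:=|a|+\|w\|_\infty$ is equivalent to the $W^{1,\infty}$-norm.

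Three simple facts will be used.

(F1) $S:L_\infty\to Z$ is onto, hence open. So $\varphi$ is *locally attainable*, that is, has an attainable neighborhood in $Z$, if and only if $\varphi=S\bar u$ for a control $\bar u$ with values in $(1-c)\Omega$, for some $0<c<1$.

(F2) If $q=0$ on $T_1$, then $\|Sq\|\le C\|q\|_1$.

(F3) Given an interval $O\subset T_2$, $\tau\in\operatorname{int}O$ and $\zeta\in\mathbb R^n$, there is a bounded control $v$ with $Sv=0$, $x(v)(\tau)=\zeta$ and $x(v)=0$ outside $O$.

Facts (F1) and (F3) follow from the controllability of (4.4), and (F2) from Gronwall's inequality.

For attainable $\varphi$, Problem 1 has a unique solution $u^\varphi$, with trajectory $x^\varphi$ and value $V(\varphi)$. We call $\varphi$ *stable of order $\alpha$* if there is $C$ such that
$$\|x^{\varphi'}-x^\varphi\|_\infty\le C\|\varphi'-\varphi\|^\alpha\qquad\text{for all attainable }\varphi'. \tag{4.5}$$
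Admissible trajectories are uniformly bounded, so only $\varphi'$ near $\varphi$ matter.

For $0<\eta\le t_1-t_0-2h$, let $I:=[t^*-h-\eta,t^*]$. We call $\varphi$ *tame* if it is locally attainable and, for some such $\eta$ and some $0<c<1$,
$$u^\varphi(t)\in(1-c)\Omega\qquad\text{a.e. }t\in I. \tag{4.6}$$

*Problem 2* is Problem 1 with the restriction $u(t)\in\Omega$ imposed only on $T\setminus I$. When it is feasible, its solution, trajectory and value are denoted by $\hat u^\varphi$, $\hat x^\varphi$ and $\hat V(\varphi)$.

**Lemma 4.1.** *If $\varphi$ is locally attainable, then $V$ and $\hat V$ are Lipschitz near $\varphi$, and for $\varphi'$ near $\varphi$*
$$\|u^{\varphi'}-u^\varphi\|_2+\|\hat u^{\varphi'}-\hat u^\varphi\|_2\le C\|\varphi'-\varphi\|^{1/2}.$$
*In particular, $\varphi$ is stable of order $1/2$.*

*Proof.* Both value functions are convex and bounded near $\varphi$, hence Lipschitz near $\varphi$. The parallelogram law gives
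$$\tfrac18\|u^{\varphi'}-u^\varphi\|_2^2\le\tfrac12V(\varphi)+\tfrac12V(\varphi')-V\big(\tfrac12(\varphi+\varphi')\big),$$
and likewise for Problem 2. □

To improve the exponent we use the condition
$$\operatorname{rank}A_1B_0=\operatorname{rank}A_1, \tag{4.7}$$
which is automatic if $m=n$. It means that $\operatorname{Im}FB_0=\operatorname{Im}F$. Under (4.7) put
$$N:=(\ker FB_0)^\perp,\qquad E:=FB_0|_N,\qquad G:=E^{-1}F:\mathbb R^n\to N .$$
Then $EG=F$ and $GB_0=P_N$. The next lemma realizes the small part of a splitting by a control.

**Lemma 4.2.** *Assume (4.7). Let $\psi=(a,w)\in Z$ and $s\in W^{1,2}(T_2,N)$ satisfy $s(t^*)=Ga$, and put $\theta:=\|\psi\|+\|s\|_\infty$. There is a control $\sigma\in L_2$, vanishing on $T_0\setminus I$, such that $S\sigma=\psi$, $Gx(\sigma)=s$ on $T_2$, $\|x(\sigma)\|_\infty\le C\theta$, and*
$$\Big|\langle\sigma,v\rangle-\int_{T_2}\dot s\cdot G\dot x(v)\,dt\Big|\le C\theta\|v\|_2\qquad\text{for all }v\in L_2. \tag{4.8}$$
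*The constant does not depend on $\psi$ or $s$.*

*Proof.* On $T_2$ solve
$$\dot e=A_0e+B_0(\dot s-GA_0e),\qquad e(t^*)=a .$$
Since $GB_0=P_N$, we get $G\dot e=\dot s$, so $Ge=s$. The derivative of $e-B_0s$ is $(A_0-B_0GA_0)e$, so $|e|\le C\theta$ by Gronwall's inequality.

Extend $e$ to a trajectory of (4.4) as follows. On $T_0\setminus I$ let $e=0$. On $I\setminus T_2$ steer $0$ to $e(t^*-h)$ with an input bounded by $C\theta$. On $T_1$ use the input $w(\cdot-h)$. The corresponding control $\sigma$ of (4.1) has all the properties listed before (4.8). Moreover $\|\sigma-\dot s\,1_{T_2}\|_\infty\le C\theta$.

For $z=x(v)$ we have $\dot s\cdot v=\dot s\cdot(G\dot z-g)$, where $g:=G(A_0z+A_1z(\cdot-h))$ satisfies $\|g\|_{W^{1,2}}\le C\|v\|_2$. Integrating $\dot s\cdot g$ by parts proves (4.8). □

**Lemma 4.3.** *Assume (4.7).*

(a) *If $\Omega$ is a polytope, then $\|\hat x^{\varphi_2}-\hat x^{\varphi_1}\|_\infty\le C\|\varphi_2-\varphi_1\|$, with one constant for all $\varphi_1,\varphi_2\in Z$ for which Problem 2 is feasible.*

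(b) *If $\Omega$ is smooth and $\varphi_1\in C^{2,\beta}$ is locally attainable, then $\|\hat x^{\varphi_2}-\hat x^{\varphi_1}\|_\infty\le C\|\varphi_2-\varphi_1\|^{(1+\beta)/2}$ for $\varphi_2$ near $\varphi_1$.*

*Proof.* Let $\varphi_i=(a_i,w_i)$ be distinct, and put $u_i:=\hat u^{\varphi_i}$, $y_i:=Gx(u_i)|_{T_2}$ and $\omega_i:=u_i(\cdot+h)$. Then (3.1) holds with $w=w_1$ and $\varepsilon:=(1+|G|)\|\varphi_2-\varphi_1\|$.

Suppose a splitting with (3.2)–(3.4) is given. Apply Lemma 4.2 to $\varphi_2-\varphi_1$ and $s$, and put $v:=u_2-u_1-\sigma$. Then $Sv=0$, and on $T_2$ we have $Gx(v)=\xi$ and $v(\cdot+h)=-E\xi$. On $T_0\setminus I$ we have $v=u_2-u_1$. Hence
$$u_1+v,\ \ u_2-v\ \in(1+\Delta)\Omega\qquad\text{a.e. on }T\setminus I. \tag{4.9}$$
By (4.8) and (3.4),
$$\|v\|_2^2=\langle u_2-u_1,v\rangle-\langle\sigma,v\rangle\le\langle u_2-u_1,v\rangle+\Delta+C\varepsilon\|v\|_2 . \tag{4.10}$$
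Also $\|x(u_2)-x(u_1)\|_\infty\le C(\varepsilon+\|v\|_2)$, so it remains to estimate $\|v\|_2$.

(a) Theorem 3.1 gives a splitting with $\Delta=0$. By (4.9) and optimality, $\langle u_1,v\rangle\ge0\ge\langle u_2,v\rangle$. Then (4.10) gives $\|v\|_2\le C\varepsilon$.

(b) For $\varphi_2$ near $\varphi_1$ there are controls $\bar u_i$ with $S\bar u_i=\varphi_i$ and values in $(1-c)\Omega$, where $c$ is fixed. We claim that for all $v'\in L_2$ and $\delta\ge0$,
$$Sv'=0,\quad u_i+v'\in(1+\delta)\Omega\ \text{ on }T\setminus I\qquad\Longrightarrow\qquad\langle u_i,v'\rangle\ge-C\delta . \tag{4.11}$$
Indeed, $(c(u_i+v')+\delta\bar u_i)/(c+\delta)$ is feasible for Problem 2. Hence $c\langle u_i,v'\rangle\ge-\delta\langle u_i,\bar u_i-u_i\rangle$, and $\|u_i\|_2\le\|\bar u_i\|_2\le C$.

Next let $s'\in C_c^\infty(\operatorname{int}T_2,N)$, and let $\sigma'$ be the control of Lemma 4.2 for $s'$ and $\psi=0$. Since $\sigma'(\cdot+h)=-Es'$, we may apply (4.11) to $\pm\sigma'$ with $\delta=C\|s'\|_\infty$. Together with (4.8) this gives
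$$\Big|\int_{T_2}\dot s'\cdot\dot y_i\,dt\Big|\le C\|s'\|_\infty .$$
Thus $\operatorname{Var}\dot y_i\le C$ for a suitable representative. Since $\|\dot y_i\|_2\le C$, also $\|\dot y_i\|_\infty\le C$.

Furthermore $w_1\in C^{1,\beta}$, and $\|y_2-y_1\|_\infty$ is small by Lemma 4.1. So Theorem 3.2 applies with $\bar y=Gx(\bar u_1)$. As $\|\xi\|_{W^{1,2}}\le C\|v\|_2$, relations (4.9)–(4.11) yield
$$\|v\|_2^2\le C\varepsilon^{(1+\beta)/2}(\varepsilon+\|v\|_2).$$
Hence $\|v\|_2\le C\varepsilon^{(1+\beta)/2}$. □

Condition (4.6) is assumed only for the unperturbed state. The following lemma shows that saturation of the perturbed control on $I$ is harmless.

**Lemma 4.4.** *Let $\varphi$ be tame, with interval $I$. Then $u^\varphi=\hat u^\varphi$. For each $\varphi'$ near $\varphi$ there is $\varphi''\in Z$, feasible for Problem 2, with*
$$\|\varphi''-\varphi\|+\|x^{\varphi'}-\hat x^{\varphi''}\|_\infty\le C\|\varphi'-\varphi\| .$$

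*Proof.* Put $u:=u^\varphi$, and let $u+v$ be feasible for Problem 2 with final state $\varphi$. Obtain $v_k$ from $v$ by putting it equal to zero at those $t\in I$ where $|v(t)|>k$. Then $\|Sv_k\|\to0$ by (F2). By (4.6), $u+\theta v_k$ is admissible for small $\theta>0$, so
$$J(u+\theta v_k)\ge V(\varphi+\theta Sv_k)\ge J(u)-C\theta\|Sv_k\| .$$
Letting $\theta\to0$ and then $k\to\infty$ gives $\langle u,v\rangle\ge0$. Thus $u=\hat u^\varphi$.

Let $\varepsilon:=\|\varphi'-\varphi\|>0$ be small. For $K>0$ let $u_K$ minimize the functional
$$v\mapsto J(v)+\frac K2\int_I\operatorname{dist}(v(t),\Omega)^2\,dt$$
over the feasible set of Problem 2 for $\varphi'$. The minimum is at most $V(\varphi')$. Hence every weak cluster point of $u_K$, as $K\to\infty$, solves Problem 1 for $\varphi'$, and $x(u_K)\to x^{\varphi'}$ uniformly. Fix $K$ with $\|x(u_K)-x^{\varphi'}\|_\infty\le\varepsilon$.

Put $q:=K(u_K-P_\Omega u_K)1_I$. Then $\langle u_K+q,v\rangle\ge0$ whenever $Sv=0$ and $u_K+v\in\Omega$ on $T\setminus I$. Since $q$ vanishes there, this says that
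$$u_K+q=\hat u^{\varphi''},\qquad \varphi'':=\varphi'+Sq .$$
By (F2) and $\|x(q)\|_\infty\le C\|q\|_1$, it suffices to prove $\|q\|_1\le C\varepsilon$.

Let the closed ball of radius $r$ about $\varphi$ be attainable, and put $\theta:=\varepsilon/r$. Choose an admissible $u'$ with $Su'=\varphi+(\varphi'-\varphi)/\theta$. Then $u^\circ:=(1-\theta)u+\theta u'$ is admissible, $Su^\circ=\varphi'$, and $J(u^\circ)\le J(u)+C\varepsilon$. By (4.6), its values on $I$ keep a fixed distance $\delta>0$ from $\partial\Omega$. Since $q(t)$ is an outer normal of $\Omega$ at $P_\Omega u_K(t)$,
$$\delta\|q\|_1\le\langle q,u_K-u^\circ\rangle\le\langle u_K,u^\circ-u_K\rangle\le J(u^\circ)-J(u_K)\le\hat V(\varphi)+C\varepsilon-\hat V(\varphi').$$
The right-hand side is at most $C\varepsilon$ by Lemma 4.1. □

For the converse we construct final states at which countably many constraints stay active under perturbation. Let $\gamma$ be the gauge of $\Omega$, and let $\Sigma$ be the set of boundary points at which $\gamma$ is differentiable. For $\omega\in\Sigma$ we have $\nabla\gamma(\omega)\cdot\omega=1$, and $\gamma$ is the supremum of the linear forms given by these gradients. Hence the gradients form a bounded set spanning $\mathbb R^m$, which is infinite unless $\Omega$ is a polytope.

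**Lemma 4.5.** *Let $\Sigma_l\subset\Sigma$, $l\in\mathbb N$, be nonempty finite sets. Suppose that for each $l$ the vectors $F^*\nabla\gamma(\omega)$, $\omega\in\Sigma_l$, are linearly independent, and that*
$$\sup_l\max_{\omega\in\Sigma_l}\gamma(\omega-F\zeta)<1\qquad\text{for some }\zeta\in\mathbb R^n .$$
*Then there are a convergent sequence $(\tau_l)$ in $T_2$ and a tame $\varphi$ with the following property. If $\varphi$ is stable of order $1$, there is $C'$ such that, for all numbers $c_{l,\omega}\in[-1,1]$, there are trajectories $z^\varepsilon$ of (4.1) with $\|z^\varepsilon\|_\infty\le C'$ and*
$$\lim_{\varepsilon\to0}\nabla\gamma(\omega)\cdot Fz^\varepsilon(\tau_l)=c_{l,\omega}\qquad(l\in\mathbb N,\ \omega\in\Sigma_l).$$

*Proof.* For $j=(l,\omega)$ write $\omega_j:=\omega$, $\nu_j:=\nabla\gamma(\omega)$ and $\tau_j:=\tau_l$.

We first construct $\varphi$. By (F3) there are a bounded $v_0$ with $Sv_0=0$, an interval $O\subset T_2$ and $c>0$ such that $\gamma(\omega_j-Fx(v_0)(t))\le1-c$ for all $j$ and all $t\in O$. Choose disjoint closed intervals $O_l\subset O$ of length at most $1/4$ whose midpoints $\tau_l$ converge. Partition $O_l$ into measurable sets $X_j$, $j=(l,\omega)$, each meeting every neighborhood of $\tau_l$ in positive measure. With $d_j(t):=|t-\tau_j|^{1/2}$, define $u$ on $T_1$ by
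$$u(t+h):=(1-d_j(t))\,\omega_j\quad(t\in X_j),\qquad u(t+h):=0\quad\text{for all other }t\in T_2 .$$
Choose summable weights $m_j>0$, and define $u$ on $T_0$ by requiring, for all $v$,
$$\int_{T_0}u\cdot v\,dt=\int_{T_2}u(t+h)\cdot Fx(v)(t)\,dt+\sum_jm_j\,\nu_j\cdot Fx(v)(\tau_j).$$
The right-hand side is a functional on $L_1(T_0)$ of norm at most $C(\sum|O_l|+\sum m_j)$. We take both sums so small that $u\in\frac12\Omega$ on $T_0$. Put $\varphi:=Su$. Then
$$\langle u,v\rangle=\sum_jm_j\,\nu_j\cdot Fx(v)(\tau_j)\qquad\text{whenever }Sv=0. \tag{4.12}$$
If $u+v$ is also admissible, letting $t\to\tau_j$ in $X_j$ shows that every term is nonnegative. So $u=u^\varphi$. For $t\in X_j$ and $0<\theta\le1/2$, the point
$$(u+\theta v_0)(t+h)=(1-d_j(t)-\theta)\,\omega_j+\theta\big(\omega_j-Fx(v_0)(t)\big)$$
has gauge at most $1-c\theta$. At all other times the gauge of $u+\theta v_0$ is at most $\frac12+C\theta$. By (F1), $\varphi$ is tame.

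Next we claim that for each $j=(l,\omega)$, and all $\varphi'$ in a neighborhood of $\varphi$ depending on $j$,
$$\operatorname*{ess\,sup}_{t\in X_j}\gamma\big(u^{\varphi'}(t+h)\big)=1. \tag{4.13}$$
By (F3) and linear independence, choose a bounded $v$ with $Sv=0$, such that $z:=x(v)$ vanishes outside $O_l$, $\nu_j\cdot Fz(\tau_l)=-1$, and $\nu_i\cdot Fz(\tau_l)>0$ for the other indices $i$ belonging to $l$. If these positive values are small, (4.12) gives $\langle u,v\rangle<0$.

For small $\theta>0$, the control $u+\theta v$ has values in $\Omega$ outside $X_j+h$. Only the times $t+h$ with $t\in X_i$ near $\tau_l$ need attention. Differentiability of $\gamma$ at $\omega_i$ gives $\theta_0>0$ with $\omega_i-\theta_0Fz(t)\in\Omega$ for $t$ near $\tau_l$. By convexity, $(1-d_i(t))\omega_i-\theta Fz(t)\in\Omega$ there for $\theta\le\theta_0/2$.

Fix such a $\theta$ with $J(u+\theta v)<V(\varphi)$. Mix $u+\theta v$ with a small proportion of the control $\bar u$ of (F1), and then correct the final state, using the openness of $S$. Since $V$ is continuous at $\varphi$, we obtain for each $\varphi'$ near $\varphi$ a bounded control which reaches $\varphi'$, has energy less than $V(\varphi')$, and has values in $\Omega$ outside $X_j+h$. If (4.13) failed, a short step from $u^{\varphi'}$ towards this control would be admissible and would lower the energy. This proves (4.13).

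Finally let $b:=c_j\omega_j$ on $X_j$ and $b:=0$ elsewhere. Put $\varphi':=\varphi+\varepsilon(0,b)$ and $z^\varepsilon:=(x^{\varphi'}-x^\varphi)/\varepsilon$. Stability of order $1$ gives $\|z^\varepsilon\|_\infty\le C'$, independently of the $c_j$. On $X_j$,
$$u^{\varphi'}(t+h)=(1-d_j(t)+\varepsilon c_j)\,\omega_j-\varepsilon Fz^\varepsilon(t).$$
Multiplying by $\nu_j$ and letting $t\to\tau_j$ gives $\nu_j\cdot Fz^\varepsilon(\tau_j)\ge c_j$.

By (4.13), the right-hand side has gauge $1$ at some $t$ in the closure of $X_j$. There $d_j(t)=O(\varepsilon)$, so $|t-\tau_j|=O(\varepsilon^2)$. Admissible trajectories are uniformly Lipschitz, hence $z^\varepsilon(t)-z^\varepsilon(\tau_j)=O(\varepsilon)$. Expanding $\gamma$ at $\omega_j$ yields
$$0=-d_j(t)+\varepsilon\big(c_j-\nu_j\cdot Fz^\varepsilon(\tau_j)\big)+o(\varepsilon).$$
Thus $\nu_j\cdot Fz^\varepsilon(\tau_j)\le c_j+o(1)$. □

We can now prove the main result.

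**Theorem 4.1** (Stability Theorem). *Consider Problem 1 under assumption (4.3).*

(i) *If (4.7) holds and $\Omega$ is a polytope, every tame final state is stable of order $1$. One constant in (4.5) serves for all pairs $\varphi,\varphi'$ which are tame with the same $\eta$.*

(ii) *If every tame final state is stable of order $1$, then (4.7) holds. If in addition $\operatorname{Im}A_1=\operatorname{Im}B_0$, then $\Omega$ is a polytope.*

(iii) *If (4.7) holds, $\Omega$ is smooth and $0\le\beta\le1$, every tame final state of class $C^{2,\beta}$ is stable of order $(1+\beta)/2$.*

*Proof.* Assertions (i) and (iii) follow from Lemmas 4.3 and 4.4.

For (ii), suppose that (4.7) fails. Choose $\omega_1,\dots,\omega_k\in\Sigma$, with gradients $\nu_i$, such that the $F^*\nu_i$ form a basis of $\operatorname{Im}F^*$. Lemma 4.5 applies with $\Sigma_l=\{\omega_1,\dots,\omega_k\}$ for all $l$. For $\zeta$ take a small positive multiple of a vector $\zeta_0$ with $\nu_i\cdot F\zeta_0=1$ for all $i$.

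Since (4.7) fails, there is $p=\sum\alpha_iF^*\nu_i\ne0$ with $B_0^*p=0$. By (4.4), every trajectory satisfies $p\cdot\dot z=p\cdot A_0z$. Prescribe $c_{l,\omega_i}=\operatorname{sign}\alpha_i$ for one $l$, and zero for all other indices. In the limit $\varepsilon\to0$ we obtain
$$\sum_i|\alpha_i|\le C'|A_0^*p|\,|\tau_{l+1}-\tau_l| .$$
This is false for large $l$.

Now suppose that $\operatorname{Im}A_1=\operatorname{Im}B_0$, so that $F$ is onto, and that $\Omega$ is not a polytope. Choose $\omega_l\in\Sigma$ converging to some $\omega_\infty$, with pairwise distinct gradients $\nu_l$ which also converge. Since $\max_{\omega\in\Omega}\nu_l\cdot\omega=1$ for every $l$, the vectors $\nu_l,\nu_{l+1}$ are linearly independent for large $l$. After discarding finitely many terms, Lemma 4.5 applies with $\Sigma_l=\{\omega_l,\omega_{l+1}\}$ and $F\zeta=\omega_\infty$. Prescribing the values $1$ and $0$ at $\tau_l$ gives $1\le C'|F|\,|\nu_l-\nu_{l+1}|$, which is false for large $l$. □

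**Remark 4.2.** Tame states need not have a Lagrange multiplier in $H$. Such a multiplier is an element $l\in H$ with
$$u(t)=P_\Omega\big((S^*l)(t)\big)\qquad\text{a.e. }t\in T. \tag{4.14}$$
If $A_1\ne0$, the construction of Lemma 4.5 can be carried out with a single point $\omega$ such that $F^*\nabla\gamma(\omega)\neq0$. The resulting control lies in $\operatorname{int}\Omega$ a.e., so (4.14) would make it orthogonal to $\ker S$. But we found $v\in\ker S$ with $\langle u,v\rangle<0$. Thus Theorem 4.1 covers final states at which the maximum principle of [5] is not available.

Conversely, (4.14) always implies $u=u^{Su}$, because $\langle u-S^*l,v\rangle\ge0$ whenever $u+v$ is admissible. This is used in the examples below.

**Corollary 4.1.** *Let $\varphi\in W^{2,\infty}$ be locally attainable and stable of order $\alpha$. Let $u^K$ minimize $J(u)+\frac K2\|Su-\varphi\|_H^2$ over the admissible controls. Then, as $K\to\infty$,*
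$$\|x(u^K)-x^\varphi\|_\infty=O(K^{-\alpha/2}).$$

Under the hypotheses of Theorem 4.1(i) the rate is therefore $K^{-1/2}$, whereas Lemma 4.1 gives only $K^{-1/4}$.

*Proof.* Put $\varphi=(a,w)$ and $(e_1,e_2):=\varphi-Su^K$. Test the variational inequality for $u^K$ with admissible controls reaching $\varphi+\psi$, where $\psi$ ranges over a fixed ball about $0$ in $Z$. This gives $K\langle(e_1,e_2),\psi\rangle_H\le C$, so $|e_1|+\|e_2\|_1\le C/K$. Pointwise minimization on $T_1$ shows that
$$u^K(\cdot+h)=P_\Omega\Big(\tfrac K{K+1}\big(w-Fx(u^K)\big)\Big).$$
Hence $e_2$ is Lipschitz, uniformly in $K$, and so $\|e_2\|_\infty=O(K^{-1/2})$. Since $u^K$ is optimal for the final state $Su^K$, the assertion follows from (4.5). □

The first of the following examples shows that the exponent in Theorem 4.1(iii) is exact. The second shows that (4.6) cannot be dropped, and that Theorem 4.1(i) has no analogue for controls. In both, $h=1$, $T=[0,3]$ and $B_0$ is the identity, so (4.3) and (4.7) hold.

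*Example 1:* Identify $\mathbb R^4$ with $\mathbb C^2$, let $\Omega$ be the unit ball, and consider
$$\dot x_1(t)=u_1(t),\qquad \dot x_2(t)=x_1(t-1)+u_2(t).$$
We claim that for each $0\le\beta<1$ there is a tame $\varphi\in C^{2,\beta}$ which is not stable of any order greater than $(1+\beta)/2$.

Let $\rho$ be a bounded complex function, supported in $(1,2)$, with $\|\rho\|_1\le1/2$. Let $P$ be the projection onto the unit disc, and put $(\mathcal K\rho)(t):=\int_0^t\int_\tau^2\rho\,d\tau'\,d\tau$. Formula (4.14) with $l=(0,(0,\rho))$ gives the optimal control
$$u(t)=\Big(\int_t^2\rho\,d\tau,\,0\Big)\ \text{ on }[0,2],\qquad u(t)=(0,P\rho(t-1))\ \text{ on }[2,3].$$
It has $x_1=\mathcal K\rho$ on $[0,2]$, and its final state is given by
$$a=\Big(\mathcal K\rho(2),\int_0^1\mathcal K\rho\,dt\Big),\qquad w=(0,\,P\rho+\mathcal K\rho).$$

Choose $\chi_0,\chi\in C_c^\infty(1,2)$ with values in $[0,1]$, such that $\int\chi_0\le1/6$, $\chi_0=1$ on $\operatorname{supp}\chi$, and $\chi=1$ on an interval $O$. For $k\ge1$ choose smooth $\chi_k$ with values in $[0,1]$ and disjoint supports in $O$. Choose real smooth $\psi_k\not\equiv0$ with $\chi_k=1$ on $\operatorname{supp}\psi_k$ and $\|\psi_k\|_{C^4}\le6^{-k}$. With frequencies $\lambda_k\ge1$ to be fixed later, put
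$$\delta_k:=\lambda_k^{-1-\beta},\qquad b_k:=4\psi_k-2\ddot\psi_k,\qquad \vartheta:=\sum_k\delta_kb_k\cos\lambda_kt,$$
$$\rho:=(\chi_0+\chi)e^{i\vartheta},\qquad \rho_k:=(\chi_0+\chi+\chi_k\cos\lambda_kt)\,e^{i(\vartheta-\delta_k\psi_k)} .$$
Let $\varphi$ and $\varphi_k$ be the corresponding final states.

The series converges in $C^{1,\beta}$, $|\vartheta|\le1$, and $P\rho=\chi_0e^{i\vartheta}$. Hence $\varphi\in C^{2,\beta}$. Adding the control whose trajectory is $\theta(\chi_0,0)$ preserves the final state and replaces $P\rho$ by $\chi_0(e^{i\vartheta}-\theta)$. For small $\theta>0$ this gives a control as in (F1). Since $|u|\le1/2$ on $[0,2]$, $\varphi$ is tame.

The functions $\rho_k$ and $\rho$ differ only on $\operatorname{supp}\chi_k$. Expanding the exponentials there gives
$$P\rho_k-P\rho=-i\delta_k\psi_k+O(\delta_k^2),$$
$$\rho_k-\rho=-i\delta_k\ddot\psi_k+\chi_k\cos\lambda_kt+i\delta_k\big(\tfrac12b_k\cos2\lambda_kt-\psi_k\cos\lambda_kt\big)+O(\delta_k^2).$$
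For $f\in C_c^\infty(1,2)$, two integrations by parts give $\mathcal K(f\cos\lambda t)=O(\lambda^{-2})$. Also $\mathcal K\ddot\psi_k=-\psi_k$ and $\delta_k^2\le\lambda_k^{-2}$. Thus $\mathcal K(\rho_k-\rho)=i\delta_k\psi_k+O(\lambda_k^{-2})$. The leading terms cancel in $w$ and do not contribute to $a$. With constants $C_k$ independent of the frequencies, we obtain
$$\|\varphi_k-\varphi\|\le C_k\lambda_k^{-2},\qquad \|x^{\varphi_k}-x^\varphi\|_\infty\ge\|\psi_k\|_\infty\lambda_k^{-1-\beta}-C_k\lambda_k^{-2}.$$
Choose $\lambda_k\ge k$ so large that the first bound is at most $\lambda_k^{-2+1/k}$ and the second is at least $\lambda_k^{-1-\beta-1/k}$. This proves the claim.

*Example 2:* Let $\Omega=[-1,1]\times[-2,2]\times[-1,1]$, and consider
$$\dot x_i=-2x_i+u_i\quad(i=1,2),\qquad \dot x_3(t)=x_1(t-1)+x_2(t-1)+u_3(t).$$
Write $\operatorname{sat}:=P_{[-1,1]}$. For $\psi\in C_c^\infty(1,2)$ with $|\psi|\le2$, put $\rho:=2\psi-\dot\psi$. Formula (4.14) with $l=(0,(0,0,\rho))$ gives the optimal control
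$$u=(\operatorname{sat}\psi,\psi,0)\ \text{ on }[0,2],\qquad u(t)=(0,0,\operatorname{sat}\rho(t-1))\ \text{ on }[2,3].$$
Fix $\psi$ with $|\psi|\le1$ and $\psi=\pm1$ on open intervals $O_\pm$, and let $\varphi$ be the final state. We claim:

(i) $\varphi$ is locally attainable.

(ii) $\varphi$ is not stable of any order greater than $1/2$.

(iii) If $\Omega$ is enlarged to $[-2,2]^2\times[-1,1]$, then $\varphi$ is tame, but the optimal control satisfies no Hölder estimate at $\varphi$ with exponent greater than $1/2$, even in $L_1$.

ad (i): We construct a control $v$ with trajectory $z$. Let $v_1=-\psi$ on $[1,2]$, and choose a constant value of $v_1$ on $[0,1]$ so that $z_1(2)=0$. On $[0,2]$ put $z_2:=\operatorname{sat}\rho-z_1$, $v_2:=\dot z_2+2z_2$ and $v_3:=0$. On $[2,3]$ put $v:=-u$. Then $v$ is bounded and $Sv=0$. For small $\theta>0$, the control $u+\theta v$ is as required in (F1).

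ad (ii): Choose $f\in C_c^\infty(O_+\cup O_-)$, not identically zero, with $|f|\le1/2$, $\pm f\ge0$ on $O_\pm$, and $\int e^{2t}f\,dt=0$. Let $g(t):=c+\cos t$, where $c\in(0,1)$ is chosen so that $g+\min(g,0)$ has mean zero. Replace $\psi$ by $\psi+\delta f(t)g(t/\delta)$.

For small $\delta>0$ the function $\operatorname{sat}\rho$ is unchanged. The controls $u_1$ and $u_2$ change by $\delta f\min(g(t/\delta),0)$ and $\delta f g(t/\delta)$, respectively. Integration by parts shows that on $[0,2]$ the sum $x_1+x_2$ changes by $O(\delta^2)$, while $x_2(t)$ changes by
$$c\,\delta\int_0^te^{-2(t-\tau)}f(\tau)\,d\tau+O(\delta^2).$$
The integral vanishes at $t=2$, but not identically. Moreover $x_3=0$ on $[0,2]$. So the final state changes by $O(\delta^2)$, and the trajectory by at least a constant times $\delta$.

ad (iii): The control $u$ still satisfies (4.14), and now also (4.6). Repeat the perturbation with $g=\cos$. Both $u_1$ and $u_2$ change by $\delta f(t)\cos(t/\delta)$, whose $L_1$-norm is of exact order $\delta$. The final state again changes by $O(\delta^2)$.
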